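# Temporal-Differential Learning without Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the continuous-time temporal-differential (CT-TD) algorithm of Bian and Jiang (2020) in ergodic environments that may mix arbitrarily slowly. We assume that the updates have finite variance. The usual Poisson equations are replaced by a single one for the Bellman residual, which holds trivially when the value function is representable. We prove that a nonincreasing, nonintegrable step size gives convergence with probability one in all such environments if and only if $\alpha_t=O(t^{-1/2})$. For $\alpha_t\asymp t^{-\beta}$ with $1/2\le\beta<1$, the error is $o(t^{1/2-\beta})$. This rate is optimal over the class, even with three bounded basis functions. We also give a dimension-free finite-time bound, and the convergence theorem extends to discrete-time TD(0).

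## 1. Introduction

A reinforcement learning (RL) agent in a continuous environment usually learns from one trajectory. That trajectory may spend very long periods in an atypical part of the state space. Convergence proofs therefore tend to assume that time averages approach their limits at a definite speed. Such assumptions are hard to verify when the model is unknown, and they can fail for metastable or heavy-tailed dynamics.

Bian and Jiang (2020, Theorem 3) state that CT-TD learning converges with probability one for square-integrable step sizes. Besides ergodicity, they require three Poisson equations, two of them matrix-valued. They also require fourth moments of the solutions, and quadratic-variation bounds that exclude jumps of the features. Their theorem further asserts the rate $O(e^{-\gamma\int_0^t\alpha_sds})$, which is incorrect (Section 6.1).

Our aim is to find out how much of this is needed, and which rate actually holds.

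- Theorem 1 removes both matrix Poisson equations and the fourth moments of the solutions. It allows jumps, enlarges the step sizes to $\alpha_t=O(t^{-1/2})$, and gives the almost sure rate $o(t^{1/2-\beta})$.
- Theorem 5 shows that this step-size condition is necessary and that the rate cannot be improved by any factor tending to zero.
- Theorems 3 and 4 add a finite-time bound and treat steps of order $1/t$.

There are two main ingredients. The symmetric part of the CT-TD coefficient is dissipative along every path, up to an exact differential. The variational ergodic theorem then controls the noise accumulated between informative stretches of the trajectory, however long the gaps are.

## 2. Related Works

Continuous-time TD methods were developed by Doya (2000) and given a martingale interpretation by Jia and Zhou (2022). Kobeissi and Bach (2022) prove rates for diffusions from independent observations. Mou (2025) treats one trajectory with a batch least-squares estimator, under ellipticity and a Poincaré inequality.

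In discrete time, Tsitsiklis and Van Roy (1997) build on the Poisson-equation method of Benveniste et al. (1990). For steps of order $1/n$, laws of large numbers suffice (Walk and Zsidó, 1989; Tadić, 2001), and rates can be transferred from the coefficients to the iterates (Tadić, 2004). Theorem 4 is a continuous-time counterpart of those results.

For steps $n^{-\beta}$ with $\beta<1$, the closest results require quantitative averaging of the matrix coefficient. Kouritzin and Sadeghi (2015) assume that its centered partial sums are $o(n^\beta)$. Liu, Chen and Zhang (2025) assume either such a condition or a geometric drift condition. Liu, Xie and Zhang (2026) cover general contractive recursions. They obtain squared error $o(n^{-\zeta})$ for $\zeta<2\beta-1$ and $\beta>1/2$, with bounded coefficients and uniformly bounded Poisson solutions. For TD(0), Corollary 2 reaches both endpoints and dispenses with boundedness and with the matrix Poisson equation. Under strong drift conditions, even larger steps are admissible (Lauand and Meyn, 2024). Theorem 5 shows that this is impossible under ergodicity alone.

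Several ideas used below have precedents. TD was analyzed along arbitrary sequences by Schapire and Warmuth (1996). The expectation of our identity (4) is the Dirichlet-form identity exploited by Ollivier (2018) and Liu and Olshevsky (2021). Integration by parts against a Poisson solution is classical (Benveniste et al., 1990). Both it and the function $\log(1+|z|^2)$ appear in the proofs of Bian and Jiang (2020).

## 3. Problem Formulation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, taken entrywise for matrices, and $|\cdot|_{\rm op}$ for the operator norm. The symbol $[X]$ is the sum of the quadratic variations of the entries of $X$. We set $\operatorname{osc}_I f=\sup_{s,t\in I}|f_t-f_s|$. Integrals $\int_s^t$ are over $(s,t]$.

Let $\{x_t\}_{t\ge0}$ be a càdlàg, time-homogeneous strong Markov process, started from a stationary distribution $\mu$. Its generator on $L^2_\mu$ is $\mathcal A$, with domain $\mathcal D(\mathcal A)$. For $r\in L^2_\mu$ and $\gamma>0$, the value function
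$$V^*(x)=\mathbb E_x\int_0^\infty e^{-\gamma t}r(x_t)\,dt$$
solves $\mathcal TV^*+r=0$, where $\mathcal T=\mathcal A-\gamma$.

Let $\phi=(\phi_1,\dots,\phi_N)^T$ have linearly independent entries in $\mathcal D(\mathcal A)$, with span $\mathcal H$. We abbreviate $f(x_t)$ to $f_t$ and use càdlàg versions of semimartingales. Then $d\phi_t=\mathcal A\phi_t\,dt+dM_t$ for a square-integrable martingale $M$.

A *step size* is a deterministic, continuous, positive, nonincreasing function $\alpha$ with $\int_0^\infty\alpha_tdt=\infty$. The CT-TD algorithm estimates $V^*$ by $V_t=\phi^Tc_t$, where
$$dc_t=\alpha_t\phi_{t-}\big(c_{t-}^Td\phi_t-\gamma c_t^T\phi_t\,dt+r_t\,dt\big),\qquad c_0\in\mathbb R^N. \tag{1}$$

Put $A=\mathbb E_\mu[\phi\mathcal T\phi^T]$ and $\Sigma=\mathbb E_\mu[\phi\phi^T]$. Since $\mathcal A$ generates a contraction semigroup, $A+A^T\preceq-2\gamma\Sigma\prec0$. The target of (1) and its weighted Bellman residual are
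$$c^*=-A^{-1}\mathbb E_\mu[\phi r],\qquad \hat V=\phi^Tc^*,\qquad g=\phi\,(\mathcal T\hat V+r).$$
Thus $\mathbb E_\mu g=0$. If $V^*\in\mathcal H$, then $\hat V=V^*$ and $g=0$.

## 4. Dissipativity in Continuous Time

The error $\tilde c_t=c_t-c^*$ satisfies
$$d\tilde c_t=\alpha_t\,(dZ_t\,\tilde c_{t-}+dS_t), \tag{2}$$
where
$$Z_t=\int_0^t\phi_{s-}(d\phi_s-\gamma\phi_sds)^T,\qquad S_t=\int_0^t\phi_{s-}\,c^{*T}dM_s+\int_0^tg_s\,ds. \tag{3}$$
The product rule gives
$$Z_t+Z_t^T=\phi_t\phi_t^T-\phi_0\phi_0^T-D_t,\qquad D_t=[\phi,\phi^T]_t+2\gamma\int_0^t\phi_s\phi_s^Tds. \tag{4}$$

The matrix $D_t$ is nondecreasing in the positive semidefinite order. To first order, $|\tilde c_t|^2$ depends on $Z$ only through $Z+Z^T$. The observed matrix $\phi_t\phi_t^T$ can therefore play the part of a Poisson solution. The remainder $D$ has a favorable sign, so we never need to estimate its deviation from its mean.

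## 5. Model-free On-line Learning

We use the following conditions.

**Assumption 1 (Ergodicity).** The unit time shift of the stationary process is ergodic.

**Assumption 2 (Finite variance).**
$$m_1=\mathbb E_\mu\big[|\phi|^4+|\phi|^2|\mathcal T\phi|^2\big]+\mathbb E\int_0^1|\phi_{s-}|^2d[M]_s<\infty .$$

**Assumption 3 (Residual).** There is a vector $\psi$ with entries in $\mathcal D(\mathcal A)$ such that $\mathcal A\psi=g$.

Assumption 2 holds whenever $\phi$ is bounded. Assumption 3 holds with $\psi=0$ whenever $V^*\in\mathcal H$.

All three follow from the hypotheses of Bian and Jiang (2020, Theorem 3). Their recurrence and aperiodicity assumption gives Assumption 1. Their Poisson solutions $\psi_1,\psi_2,\psi_3$ for $\phi\mathcal A\phi^T$, $\phi\phi^T$ and $\phi r$ give $\psi=(\psi_1-\gamma\psi_2)c^*+\psi_3$, and they place those three functions in $L^2_\mu$. Their quadratic-variation bound then controls the last term of $m_1$. Finally, their step sizes satisfy $t\alpha_t^2\le\int_0^\infty\alpha_s^2ds<\infty$.

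### 5.1 Convergence and its rate

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If $\alpha_t=O(t^{-1/2})$, then $c_t\to c^*$ with probability one.*

*(ii) If $\alpha_t\asymp t^{-\beta}$ with $1/2\le\beta<1$, then $|c_t-c^*|=o(t^{1/2-\beta})$ with probability one.*

The proof is in Appendix B.1.

The stationary start is only a convenience. Consider an initial state from which $\phi_t$ is a semimartingale, (1) is well defined, and the law of $x_s$ tends to $\mu$ in total variation. The conclusions hold simultaneously for all $c_0$, because the solution is affine in $c_0$. The conditions on $\alpha$ are invariant under time shifts. Restarting at time $s$ therefore bounds the failure probability by the total variation distance at time $s$, which tends to zero.

The same proof applies in discrete time.

**Corollary 2.** *Let $(x_n)$ be a stationary ergodic Markov chain with kernel $P$. Let $\phi$ have linearly independent entries with $\mathbb E|\phi|^4<\infty$, let $r\in L^2$, and let $0\le\lambda<1$. Consider*
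$$c_{n+1}=c_n+\alpha_{n+1}\phi_n\big(r_n+\lambda\phi_{n+1}^Tc_n-\phi_n^Tc_n\big),$$
*with TD fixed point $\hat V=\phi^Tc^*$. Suppose that $\phi(r+\lambda P\hat V-\hat V)=P\psi-\psi$ for some $\psi\in L^2$. Then (i) and (ii) of Theorem 1 hold.*

### 5.2 A finite-time bound

Without a mixing rate, the trajectory can take arbitrarily long to reveal some direction of $c^*$. Stability and the prediction error at the visited states can still be bounded. Set
$$m_2=\mathbb E\int_0^1|\phi_{s-}|^2\,d[c^{*T}M]_s+\mathbb E_\mu\big[|\psi|^2+|g|^2\big].$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Under Assumptions 2 and 3, for every integer $n\ge0$ and every $\epsilon>0$,*
$$\sup_{t\ge n}|c_t-c^*|^2+\gamma\int_n^\infty\alpha_t\big(V_t(x_t)-\hat V(x_t)\big)^2dt\le C\big(|c_n-c^*|^2+\epsilon^2\big)$$
*with probability at least $1-C(m_1+m_2/\epsilon^2)\sum_{k\ge n}\alpha_k^2$.*

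The proof is in Appendix B.2.

For example, take $\alpha_t=a/\sqrt T$ on $[0,T]$ with $T\ge1$, and continue it so that $\sum_k\alpha_k^2\le3a^2$. With probability at least $1-3Ca^2(m_1+m_2/\epsilon^2)$, the average squared prediction error on $[0,T]$ is at most
$$\frac{C(|c_0-c^*|^2+\epsilon^2)}{\gamma a\sqrt T}.$$
When $V^*\in\mathcal H$, this involves no mixing time, no smallest eigenvalue of $\Sigma$, and no explicit factor of $N$.

### 5.3 Step sizes of order $1/t$

Let $\lambda_*>0$ be the smallest real part of an eigenvalue of $-A$. Let $\ell_t=\sqrt{t^{-1}\log\log t}$.

**Theorem 4.** *(i) Under Assumption 1 alone, $\alpha_t=O(1/t)$ implies $c_t\to c^*$ with probability one.*

*(ii) Let Assumptions 1–3 hold, and let $\alpha_t=a/(a'+t)$ with $a'>0$ and $a\lambda_*>1/2$. Then $\limsup_t|c_t-c^*|/\ell_t$ is finite with probability one. It is positive with probability one if $\lim_t\mathbb E|S_t|^2/t>0$.*

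The proof is in Appendix B.3.

## 6. Worst-case Environments

### 6.1 An Ornstein–Uhlenbeck process

Take $dx_t=-x_tdt+dw_t$, $\phi=1$, $r(x)=x$, $\gamma=1$ and $\alpha_t=1/(1+t)$. The hypotheses of Bian and Jiang (2020, Theorem 3) hold with $\psi_1=\psi_2=0$ and $\psi_3=-x$. Their rate would give $|c_t-c^*|=O(1/t)$. However, $c^*=0$ and
$$(1+t)c_t=c_0+\int_0^tx_s\,ds,$$
which is unbounded with probability one.

### 6.2 Slowly rotating features

Call an environment *bounded* if $\phi$, $\mathcal A\phi$ and $r$ are bounded and the law of $x_t$ tends to $\mu$ in total variation from every state. Such an environment satisfies Assumptions 1 and 2.

**Theorem 5.** *Fix $\gamma>0$ and a step size $\alpha$.*

*(i) If $\sup_tt\alpha_t^2=\infty$, there is a bounded environment with $N=3$ and $V^*\in\mathcal H$ in which $\limsup_t|c_t-c^*|>0$ with probability one.*

*(ii) Let $\alpha_t\asymp t^{-\beta}$ with $1/2\le\beta<1$, and let $0<\varepsilon_t\to0$. There is a bounded environment with $N=3$ and $V^*\in\mathcal H$ in which, with probability one,*
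$$\limsup_{t\to\infty}\frac{|c_t-c^*|}{\varepsilon_t\,t^{1/2-\beta}}=\infty .$$

*(iii) If $\sup_tt\alpha_t=\infty$, there is a bounded environment with $N=1$ in which, with probability one, $c_t$ does not converge to $c^*$.*

The proof is in Appendix B.4. In (i) and (ii), the features occasionally rotate very slowly, in step with the noise. The error then accumulates in a direction orthogonal to the current feature vector, where the algorithm does not correct it.

The exact condition for convergence in every environment is thus $\alpha_t=O(t^{-1/2})$ under Assumptions 1–3. It becomes $\alpha_t=O(1/t)$ if Assumption 3 is dropped. These are worst-case statements over the two classes, and they do not exclude faster rates under additional mixing assumptions.

## 7. Conclusions

CT-TD learning needs no averaging rate for its matrix coefficient. We have determined the admissible step sizes and the optimal almost sure rate in the resulting class of environments. Two questions are left for future work. One is whether the same thresholds hold with eligibility traces. The other is how the threshold moves from $t^{-1/2}$ to $1/t$ as Assumption 3 is weakened.

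## Appendix A. Review of Stationary Processes and Martingales

Let $\vartheta$ be the unit time shift. A process $Y$ is *stationary* if $Y_{1+t}=Y_t\circ\vartheta$. It is *additive* if $Y_{1+t}-Y_1=(Y_t-Y_0)\circ\vartheta$. Quadratic variations of additive semimartingales are additive. So are the integrals in (3), being limits in probability of Riemann sums or Lebesgue integrals of stationary processes.

Call a càdlàg adapted process $X$ *regular* if $X-X_0=X^m+X^v$, where both parts are additive, $X^m$ is a martingale, $X^v$ has finite variation, and
$$\|X\|^2=\mathbb E[X^m]_1+\mathbb E\Big(\int_0^1|dX^v|\Big)^2<\infty .$$
Our lemmas concern equation (2) under the following condition.

**Condition (D).** $Z$ is regular, and
$$Z+Z^T=\Psi-\Psi_0-D,\qquad S=\psi-\psi_0+W.$$
Here $\Psi$ and $\psi$ are stationary, regular and square integrable. The process $W$ is regular with $W^v=0$, and $D$ is nondecreasing in the positive semidefinite order.

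Under (D), write $X=(Z,\Psi,\psi,W)$ and $Y=(\Psi,\psi)$, and set
$$G_t=[X^m]_t+[X]_t+\int_0^t|Y_{s-}|\,|dX^v_s|,\qquad m=\|X\|^2+\mathbb E|Y_0|^2 .$$
The Doob and Cauchy–Schwarz inequalities give, with an absolute constant,
$$\mathbb E\sup_{t\le1}|Y_t|^2+\mathbb EG_1\le Cm. \tag{5}$$

We use the following known facts.

**(F1)** If $\xi\in L^p$, then $\xi\circ\vartheta^n=o(n^{1/p})$ almost surely, by Borel–Cantelli.

**(F2)** (Jones et al., 1998.) Let $\xi\in L^1$ and $\bar\xi_n=n^{-1}\sum_{i<n}\xi\circ\vartheta^i$. For $q>2$, almost surely
$$\sup_{n_1<n_2<\cdots}\ \sum_k|\bar\xi_{n_{k+1}}-\bar\xi_{n_k}|^q<\infty .$$
This follows from their weak type $(1,1)$ inequality for the $q$-variation. The supremum is pathwise, so the $n_k$ may be random.

**(F3)** (Burkholder–Davis–Gundy; Dellacherie and Meyer, 1982, Chapter VII.) Let $\Phi$ be convex and increasing, with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$. Then $\mathbb E\Phi(\sup_t|L_t|)\le C_\Phi\mathbb E\Phi([L]_\infty^{1/2})$ for every local martingale $L$ with $L_0=0$.

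**(F4)** (Protter, 2005, Chapter IV.) If two locally bounded predictable integrands agree on $E\times(n,\infty)$, then their stochastic integrals from time $n$ agree almost surely on the event $E$.

**(F5)** (Stout, 1970.) Let $W_n$ be a real martingale with $W_0=0$ and stationary, ergodic, square-integrable increments. Then $\limsup_n|W_n|/\sqrt{2n\log\log n}=(\mathbb EW_1^2)^{1/2}$ almost surely.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 1 and Corollary 2

We verify (D). Since $Z=\int\phi_-dM^T+\int\phi\mathcal T\phi^Tds$, we have $\|Z\|^2\le m_1$.

Take $\Psi=\phi\phi^T$ and $D$ as in (4). The variation of $D$ on $[0,1]$ is at most
$$\operatorname{tr}D_1=|\phi(x_1)|^2-|\phi(x_0)|^2-2\int_0^1\phi_{s-}^TdM_s-2\int_0^1\phi_s^T\mathcal T\phi_s\,ds .$$
The second moment of this quantity is at most $Cm_1$. Hence $\Psi=\Psi_0+Z+Z^T+D$ is regular, with $\|\Psi\|^2\le Cm_1$.

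By Assumption 3, $M^\psi_t=\psi_t-\psi_0-\int_0^tg_sds$ is a martingale with $\mathbb E[M^\psi]_1\le Cm_2$. So (D) holds with $W=\int\phi_-c^{*T}dM-M^\psi$. If $(\tilde c,S,\psi,W)$ is divided by $\epsilon$, then (2) and (D) still hold, and
$$m\le C(m_1+m_2/\epsilon^2) \tag{6}$$
with an absolute constant. Since $\mathbb ED_1\succeq2\gamma\Sigma\succ0$, Lemma 8 proves Theorem 1.

For the corollary, make all processes constant between integers. Then (2) holds with
$$Z_{n+1}-Z_n=\phi_n(\lambda\phi_{n+1}-\phi_n)^T,\qquad S_{n+1}-S_n=\phi_n(r_n+\lambda\hat V_{n+1}-\hat V_n).$$
Take $\Psi_n=\lambda\phi_n\phi_n^T$ and
$$D_{n+1}-D_n=\lambda(\phi_{n+1}-\phi_n)(\phi_{n+1}-\phi_n)^T+2(1-\lambda)\phi_n\phi_n^T .$$
The increments of $W=S-\psi+\psi_0$ are $\lambda\phi_n(\hat V_{n+1}-P\hat V(x_n))-(\psi_{n+1}-P\psi(x_n))$. These are square-integrable martingale differences. Thus (D) holds, $\mathbb ED_1\succ0$, and Lemma 8 applies. ∎

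### B.2 Proof of Theorem 3

Divide $(\tilde c,S,\psi,W)$ by $\epsilon$ and apply Lemma 6 with $\nu=0$, so that $z=\tilde c/\epsilon$ and $b=\alpha$. Put $\Theta=m\sum_{k\ge n}\alpha_k^2$.

By (5) and stationarity, $\mathbb E\sup_{t\ge n}\alpha_t^2|Y_t|^2\le C\Theta$. By Minkowski's inequality, $\mathbb E(\int_n^\infty|Y||d\alpha|)^2\le Cm\alpha_n^2$. Using also Doob's inequality, we obtain
$$\mathbb E\rho_n^2+\mathbb E\int_n^\infty\alpha^2dG+\mathbb E\sup_{t\ge n}\Big|\int_n^t\alpha\,dL\Big|^2\le C\Theta .$$
With probability at least $1-C\Theta$, all three random variables are at most one. Work on this event, and set
$$\Lambda_t=2\gamma\int_n^t\alpha_s\frac{(\phi_s^Tz_s)^2}{1+|z_s|^2}\,ds .$$
Since $dD\succeq2\gamma\phi\phi^Tdt$, Lemma 6 gives $U_t-U_n+\Lambda_t\le C$. Equivalently,
$$1+|z_t|^2\le e^C(1+|z_n|^2)e^{-\Lambda_t}.$$
It follows that
$$2\gamma\int_n^\infty\alpha_t(\phi_t^Tz_t)^2dt=\int_n^\infty(1+|z_t|^2)\,d\Lambda_t\le e^C(1+|z_n|^2).$$
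Multiply both bounds by $\epsilon^2$ and use (6). ∎

### B.3 Proof of Theorem 4

We first show that, for every bounded predictable vector process $u$, the integral
$$Q_t=\int_0^t(1+s)^{-1}\phi_{s-}u_s^TdM_s \tag{7}$$
converges almost surely. Insert the indicator of $\{|\phi_{s-}|^2\le1+s\}$. By stationarity, the expected total quadratic variation is then at most
$$C\,\mathbb E\int_0^1|\phi_{s-}|^2\sum_{n\ge0}\frac{1\{|\phi_{s-}|^2\le n+2\}}{(1+n)^2}\,d[M]_s\le C'\,\mathbb E[M]_1 .$$
Since $\sup_{s\le1}|\phi_s|\in L^2$, the indicator eventually equals one, by (F1). So (7) converges by (F4). Taking $u=c^*$, Kronecker's lemma and the ergodic theorem give $S_t=o(t)$.

Fix $R>0$. Define $t_k$ by $\int_0^{t_k}\alpha=kR$, and let $I_k=[t_k,t_{k+1}]$. We have $\int_{I_k}s\,|d\alpha_s|\le t_k\alpha_{t_k}+R=O(1)$. Integration by parts therefore shows that
$$f_t=o(t)\quad\Longrightarrow\quad\sup_{t\in I_k}\Big|\int_{t_k}^t\alpha\,df\Big|\to0. \tag{8}$$
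Write
$$F=\phi\mathcal T\phi^T,\qquad e_k=\sup_{I_k}|\tilde c|,\qquad s_k=\sup_{t\in I_k}\Big|\int_{t_k}^t\alpha\,dS\Big| .$$
By the ergodic theorem, (8) applies to $S$, to $\int(F-A)ds$ and to $\int(|F|-\mathbb E_\mu|F|)ds$. In particular, $s_k\to0$ and $\int_{I_k}\alpha|F|ds=O(1)$.

On $(t_k,t_{k+1}]$, let $w_t=\sup_{[t_k,t]}|\tilde c|$ and $u_t=(1+t)\alpha_t\tilde c_{t-}/w_{t-}$, with $0/0=0$. This $u$ is bounded and predictable. As $w$ is monotone on each interval,
$$\Big|\int_{t_k}^t\alpha\,\phi_-\tilde c_-^TdM\Big|=\Big|\int_{t_k}^tw_-\,dQ\Big|\le2e_k\operatorname{osc}_{I_k}Q=o(e_k).$$
Hence, uniformly on $I_k$,
$$\tilde c_t=\tilde c_{t_k}+\int_{t_k}^t\alpha F\tilde c\,ds+\int_{t_k}^t\alpha\,dS+o(e_k). \tag{9}$$

Let $\bar c_t=\exp(A\int_{t_k}^t\alpha)\,\tilde c_{t_k}$. Its supremum and variation on $I_k$ are $O(e_k)$. So (8) and integration by parts give $\int_{t_k}^t\alpha(F-A)\bar c\,ds=o(e_k)$. Gronwall's inequality now yields $\sup_{I_k}|\tilde c-\bar c|\le Cs_k+o(e_k)$. Together with (9), this gives, for large $k$,
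$$|\tilde c_{t_{k+1}}|\le\big(|e^{RA}|_{\rm op}+o(1)\big)|\tilde c_{t_k}|+Cs_k,\qquad e_k\le C(|\tilde c_{t_k}|+s_k),\qquad s_k\le Ce_k. \tag{10}$$
Since $A+A^T\prec0$, we have $|e^{RA}|_{\rm op}<1$. Part (i) follows.

In (ii), $\ell_{t_{k+1}}/\ell_{t_k}\to e^{-R/(2a)}$. Choose $R$ so large that $|e^{RA}|_{\rm op}<e^{-R/(2a)}$. By (D) and (F1), $S_t=W_{\lfloor t\rfloor}+o(\sqrt t)$. Then (F5) gives $s_k=O(\ell_{t_k})$, and (10) gives $e_k=O(\ell_{t_k})$.

Conversely, consider the event $\tilde c_t=o(\ell_t)$. On it, integration by parts and (10) give
$$\sup_{t\in I_k}|S_t-S_{t_k}|\le2s_k/\alpha_{t_{k+1}}=o(t_k\ell_{t_k}).$$
The times $t_k$ grow geometrically, so summing yields $S_t=o(t\ell_t)$. By (F5), this has probability zero when $\mathbb E|W_1|^2=\lim_t\mathbb E|S_t|^2/t>0$. ∎

### B.4 Proof of Theorem 5

*The environment.* Let $\tau_j\ge16^j$ and $\tau_{j+1}\ge4\tau_j$ for $j\ge1$. Further requirements on $\tau_j$ are imposed below. Put
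$$\kappa_j=2^j\tau_j^{-1/2},\qquad q_j=j/\tau_j,\qquad\kappa_0=1,\qquad q_0=1-\sum_{j\ge1}q_j>0 .$$
The state is $(j,\theta,y)$, where $j\ge0$ is a label, $\theta$ is an angle, and $y=\pm1$. The sign $y$ flips at rate one, and $\dot\theta=\kappa_jy$. At rate $\kappa_j^2$ the whole state is redrawn, with $j\sim q$ and with $\theta,y$ independent and uniform.

The cycles between redraws are i.i.d. Their length has a density and finite mean $\bar\tau=q_0+\sum_jj4^{-j}$. The process therefore converges in total variation from every state (Asmussen, 2003, Chapter VI). Under $\mu$, the label has weights proportional to $q_j\kappa_j^{-2}$, and $(\theta,y)$ is uniform.

Let $\sigma_j$ be the first redraw into label $j$ after time $\tau_j/4$. By the law of large numbers, with probability tending to one, all cycles with indices between $0.3\tau_j/\bar\tau$ and $0.4\tau_j/\bar\tau$ begin in $(\tau_j/4,\tau_j/2]$. Since $q_j\tau_j\to\infty$, one of them has label $j$ with probability tending to one. Thus $\mathbb P(\sigma_j\le\tau_j/2)\to1$.

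We use this as follows.

$(\ast)$ Let $p>0$ and $E_j\in\mathcal F_{\tau_j}$. Suppose that, for large $j$, $\mathbb P(E_j\mid\mathcal F_{\sigma_j})\ge p$ on $\{\sigma_j\le\tau_j/2\}$. Then $E_j$ occurs infinitely often, almost surely.

Indeed, $\mathbb P(E_j\mid\mathcal F_{\tau_{j-1}})\ge p\,\mathbb P(\sigma_j\le\tau_j/2\mid\mathcal F_{\tau_{j-1}})$. The right side tends to $p$ in $L^1$, hence almost surely along a subsequence. Lévy's conditional Borel–Cantelli lemma gives $(\ast)$.

*Parts (i) and (ii).* Take $\phi=(\cos\theta,\sin\theta,y)^T$ and $r=(\gamma+2+\kappa_j^2)y$. Since $\mathcal Ay=-(2+\kappa_j^2)y$, we have $V^*=y$ and $c^*=(0,0,1)^T$. Define
$$u=c_1\cos\theta+c_2\sin\theta,\qquad w=-c_1\sin\theta+c_2\cos\theta,\qquad v=c_3-1,$$
so that $|\tilde c|^2=u^2+w^2+v^2$.

Condition on $\mathcal F_{\sigma_j}$ with $\sigma_j\le\tau_j/2$, and write $\kappa=\kappa_j$. For the moment, suppress further redraws. Between flips, (1) gives
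$$\dot w=-\kappa yu,\qquad\dot u=\kappa yw+\alpha\big(\kappa yw-\gamma u+(2+\kappa^2-\gamma v)y\big).$$
At a flip, $w$ is unchanged and $uy$ becomes $-uy+2\alpha(1+v)$. Hence $f=\frac\kappa2uy-w$ has drift
$$\frac\kappa2\Big[\kappa w+\alpha\big(4+\kappa^2+\kappa w-\gamma uy+(2-\gamma)v\big)\Big]. \tag{11}$$
Set
$$\eta_j=\min\Big\{\frac1{3+2\gamma},\ \frac{\alpha_{\tau_j}}{12\kappa_j}\Big\},$$
and suppose that
$$\kappa_j\alpha_{\tau_j/4}\le\eta_j. \tag{12}$$

The interval $[\sigma_j,\sigma_j+\kappa^{-2}]$ lies in $[\tau_j/4,\tau_j]$. Let $\zeta$ be the time elapsed after $\sigma_j$ until $|\tilde c|$ first exceeds $\eta_j$. On this interval and before that moment, (11) is at least $\frac\kappa2(3\alpha-\kappa\eta_j)\ge\kappa\alpha_{\tau_j}$, and $|f|\le2\eta_j$.

If $|\tilde c_{\sigma_j}|>\eta_j$, then $\zeta=0$. Otherwise, $|f|\le\frac32\eta_j+2\kappa\alpha\le4\eta_j$ at the exit, by (12). In both cases, optional stopping gives
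$$\kappa\alpha_{\tau_j}\,\mathbb E\big[\zeta\wedge\kappa^{-2}\mid\mathcal F_{\sigma_j}\big]\le6\eta_j\le\frac{\alpha_{\tau_j}}{2\kappa}.$$
So $\zeta<\kappa^{-2}$ with conditional probability at least $1/2$. The redraw clock is independent of the flips and exceeds $\kappa^{-2}$ with probability $1/e$. If (12) holds for all large $j$, then $(\ast)$ shows that
$$\sup_{[\tau_j/4,\,\tau_j]}|\tilde c|>\eta_j\quad\text{infinitely often, almost surely.}$$

For (i), choose $\tau_j$ with $\alpha_{\tau_j}\sqrt{\tau_j}\ge12\cdot2^j$. Then $\eta_j=1/(3+2\gamma)$, and (12) holds eventually because $\kappa_j\to0$.

For (ii), choose $\tau_j$ with $\varepsilon_t\le4^{-j}$ for all $t\ge\tau_j/4$. Then $\eta_j\asymp2^{-j}\tau_j^{1/2-\beta}$. Condition (12) holds eventually because $\kappa_j\alpha_{\tau_j/4}/\eta_j=O(\kappa_j^2)$. The ratio in (ii) therefore exceeds a constant multiple of $2^j$ somewhere in $[\tau_j/4,\tau_j]$, for infinitely many $j$.

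*Part (iii).* Take $\phi=1$ and $r=1\{j\ge1\}$, so that $\dot c=\alpha(r-\gamma c)$ and $c^*<1/\gamma$. Choose $\tau_j$ with $\tau_j\alpha_{\tau_j}\ge4^j$. By $(\ast)$, for infinitely many $j$ we have $\sigma_j\le\tau_j/2$ and the stay that begins there lasts at least $\kappa_j^{-2}=4^{-j}\tau_j$. During each such stay, $|c-1/\gamma|$ is multiplied by at most $e^{-\gamma}$. This rules out convergence to $c^*$. ∎

## Appendix C. Technical Lemmas

**Lemma 6.** *Let (2) and (D) hold, and let $0\le\nu<1/2$. Define*
$$z_t=(1+t)^\nu\tilde c_t,\qquad b_t=(1+t)^\nu\alpha_t,\qquad U=\log(1+|z|^2),\qquad H=\frac{zz^T}{1+|z|^2},$$
$$\rho_s=\sup_{u\ge s}b_u|Y_u|+\int_s^\infty|Y_u|\,(|d\alpha_u|+|db_u|).$$
*There is a martingale $L$ with $d[L]\le C\,dG$ such that, for every integer $n$, almost surely on $\{\rho_n\le1\}$ and for all $n\le s\le t$,*
$$U_t-U_s+\int_s^t\alpha\langle H_-,dD\rangle\le\int_s^tb\,dL+C\int_s^tb^2dG+C\nu\log\frac{1+t}{1+s}+C\rho_s. \tag{13}$$
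*Moreover, $H$ admits the decomposition (15) below. All constants are absolute.*

*Proof.* Since $\alpha\le b$, we can write
$$dz=\alpha\,dZ\,z_-+b\,(d\psi+dW)+\frac{\nu z}{1+t}dt=b(1+|z_-|)\,J\,dX+\frac{\nu z}{1+t}dt, \tag{14}$$
where $J$ is a predictable linear map with $|J|_{\rm op}\le C$.

Let $h=2z/(1+|z|^2)$, and let $K=k(z)$ stand for either $H$ or $h$. Then $|k|\le1$. The first two derivatives of $k$ have operator norms at most $C/(1+|z|)$ and $C/(1+|z|)^2$. Consequently, for every vector $\xi$,
$$|k(z+\xi)-k(z)|\le\frac{C|\xi|}{1+|z|},\qquad|k(z+\xi)-k(z)-k'(z)\xi|\le\frac{C|\xi|^2}{(1+|z|)^2}.$$
For $|\xi|\le(1+|z|)/2$ this is Taylor's theorem. For larger $\xi$ it follows from the bounds on $k$ and $k'$. Itô's formula now gives
$$dK=b\,J'dX^m+dB,\qquad|J'|_{\rm op}\le C,\qquad|dB|\le C\Big(b|dX^v|+b^2d[X]+\frac{\nu\,dt}{1+t}\Big), \tag{15}$$
and also $d[K]\le Cb^2d[X]$.

By concavity of the logarithm, $dU\le(2z_-^Tdz+d[z])/(1+|z_-|^2)$. Substituting (14) and (D) yields
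$$dU+\alpha\langle H_-,dD\rangle\le\alpha\langle H_-,d\Psi\rangle+b\langle h_-,d\psi\rangle+b\langle h_-,dW\rangle+Cb^2d[X]+\frac{2\nu\,dt}{1+t}.$$
For $(\omega,K,y)=(\alpha,H,\Psi)$ and $(\omega,K,y)=(b,h,\psi)$, integrate by parts:
$$\omega\langle K_-,dy\rangle=d\big(\omega\langle K,y\rangle\big)-\langle K,y\rangle d\omega-\omega\,d[K,y]-\omega\langle y_-,dB\rangle-b\,\omega\langle y_-,J'dX^m\rangle .$$
The first two terms integrate to at most $C\rho_s$. The third is bounded by $Cb^2d[X]$, by the Kunita–Watanabe inequality. On $\{\rho_n\le1\}$ we have $b|Y_-|\le1$ after time $n$. So the fourth term is bounded by $C(b^2dG+\nu\,dt/(1+t))$.

Finally, define
$$dL=\langle h_-,dW\rangle-1\{b|Y_-|\le1\}\sum\omega\langle y_-,J'dX^m\rangle ,$$
where the sum runs over the two triples. The integrands are bounded, so $d[L]\le C\,dG$. By (F4), the indicator has no effect after time $n$ on $\{\rho_n\le1\}$. This proves (13). ∎

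**Lemma 7.** *Let $G$ be additive and nondecreasing, with $G_0=0$ and $\mathbb EG_1<\infty$. Let $L$ be a martingale with $d[L]\le C\,dG$, and put $\tilde L=\int(1+t)^{-1/2}dL$. Let $1\le T_1<T_2<\cdots$ be integer-valued stopping times such that $\sum_k(T_{k+1}/T_k-1)^3<\infty$ almost surely. Then, almost surely,*
$$\frac{G_{T_{k+1}}-G_{T_k}}{T_k}\to0\qquad\text{and}\qquad\operatorname{osc}_{[T_k,T_{k+1}]}\tilde L\to0 .$$

*Proof.* With $\bar G_n=G_n/n$,
$$\frac{G_{T_{k+1}}-G_{T_k}}{T_k}=\bar G_{T_{k+1}}-\bar G_{T_k}+\bar G_{T_{k+1}}\Big(\frac{T_{k+1}}{T_k}-1\Big).$$
By (F2) with $q=3$, these numbers are cube-summable. This gives the first claim. It also shows that the martingales $L^k_t=\tilde L_{t\wedge T_{k+1}}-\tilde L_{t\wedge T_k}$ satisfy $\sum_k[L^k]_\infty^3<\infty$ almost surely.

Let $\Delta^*$ be the supremum of the jump sizes of $\tilde L$. A squared jump in $(n-1,n]$ is at most $C(G_n-G_{n-1})/n$. Hence
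$$\mathbb P(\Delta^*>y)\le\sum_{n\ge1}\mathbb P(CG_1>y^2n)\le C\,\mathbb EG_1/y^2,$$
and so $\mathbb E\Delta^*<\infty$.

Let $\Phi(x)=x^6$ for $x\le1$ and $\Phi(x)=6x-5$ for $x>1$. This function satisfies the conditions of (F3), is 6-Lipschitz, and is at most $x^6$. The adapted increasing process $\Gamma_t=\sum_k\Phi([L^k]_t^{1/2})$ thus has a finite limit and jumps of size at most $6\Delta^*$. For $\sigma=\inf\{t:\Gamma_t>y\}$, (F3) gives
$$\mathbb E\sum_k\Phi\Big(\sup_{t\le\sigma}|L^k_t|\Big)\le C\,\mathbb E\Gamma_\sigma\le C(y+6\mathbb E\Delta^*)<\infty .$$
Hence $\sup_t|L^k_t|\to0$ on $\{\sigma=\infty\}$. The probability of that event tends to one as $y\to\infty$. ∎

**Lemma 8.** *Let (2) and (D) hold, let $\vartheta$ be ergodic, and let $\mathbb ED_1\succ0$. Suppose either that $\beta=1/2$ and $\alpha_t=O(t^{-1/2})$, or that $1/2<\beta<1$ and $\alpha_t\asymp t^{-\beta}$. Then $\tilde c_t=o(t^{1/2-\beta})$ almost surely.*

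*Proof.* Use the notation of Lemma 6 with $\nu=\beta-1/2$. The hypotheses are preserved when $(\tilde c,S,\psi,W)$ is multiplied by a constant. It is therefore enough to show that $\limsup_t|z_t|\le1$. Constants in this proof may depend on the sample path.

*Step 1: the state changes slowly.* We have $b_t=O(t^{-1/2})$, and $b$ has finite total variation. By (5) and (F1), $b_t|Y_t|\to0$. Also $\int_0^\infty|Y|(|d\alpha|+|db|)$ has finite mean. Hence $\rho_s\to0$, and (13) holds for all large $s\le t$.

For any $L$ as in Lemma 7, $b\,dL=\alpha_t(1+t)^\beta d\tilde L$. Integration by parts gives
$$\operatorname{osc}_{[T,T']}\int b\,dL\le3\alpha_T(1+T')^\beta\operatorname{osc}_{[T,T']}\tilde L. \tag{16}$$
By (F1), $\int_n^{n+1}(b|dX^v|+b^2dG)\to0$. Apply Lemma 7 with $T_k=k$, and then (16), to the martingale term in (15). Use (14) and $|\Delta X|^2\le\Delta G$ for the jumps. We obtain
$$\operatorname{osc}_{[n,n+1]}H\to0,\qquad U_t-U_{t-}\to0. \tag{17}$$

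*Step 2: random windows.* Since $D_n/n\to\mathbb ED_1\succ0$, there are a deterministic integer $l$ and constants $0<\kappa<\kappa'$ such that
$$p=\mathbb P(\kappa I\preceq D_l\preceq\kappa'I)>0 .$$
Call an integer $n\ge l$ *good* if $\kappa I\preceq D_n-D_{n-l}\preceq\kappa'I$. Let $i_k=\lceil k^{1/(1-\beta)}\rceil$, and let $T_k$ be the $i_k$-th good integer. These are stopping times. Write $I_k=[T_k,T_{k+1}]$.

The numbers $p_k=i_k/(T_k-l+1)$ are ergodic averages of an indicator along an increasing sequence of times. So $p_k\to p$, and $\sum_k|p_{k+1}-p_k|^3<\infty$ by (F2). Furthermore,
$$1\le\frac{T_{k+1}}{T_k}\le\frac{i_{k+1}}{i_k}\cdot\frac{p_k}{p_{k+1}},\qquad\frac{i_{k+1}}{i_k}=1+O(1/k).$$
Thus $(T_k)$ satisfies the hypothesis of Lemma 7.

Put $a_k=\alpha_{T_k}T_k^\beta$, which is bounded. We have $i_{k+1}-i_k\asymp T_k^\beta$, and eventually $T_k\le2i_k/p$. So $a_k$ is at least a constant times $\int_{i_k}^{i_{k+1}}\alpha_{2u/p}\,du$. It follows that $\sum_ka_k=\infty$.

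*Step 3: noise in a window.* Uniformly over subintervals of $I_k$, each of the first three terms on the right of (13) is $o(a_k)$.

- For $\int b\,dL$, this follows from (16) and Lemma 7.
- We have $\int_{I_k}b^2dG\le Ca_k^2(G_{T_{k+1}}-G_{T_k})/T_k=o(a_k)$.
- The logarithmic term vanishes if $\nu=0$. If $\nu>0$, it tends to zero while $a_k\asymp1$.

*Step 4: dissipation in a window.* Suppose that $|z|\ge1$ throughout $I_k$, so that $\operatorname{tr}H\ge1/2$ there. For a good $n$ with $[n-l,n]\subset I_k$, (17) gives
$$\int_{n-l}^n\langle H_-,dD\rangle\ge\langle H_n,D_n-D_{n-l}\rangle-N\kappa'\operatorname{osc}_{[n-l,n]}H\ge\frac\kappa2-o(1).$$
There are at least $i_{k+1}-i_k-l$ such integers. Each time belongs to at most $l$ of the intervals $(n-l,n]$, and the measure $\langle H_-,dD\rangle$ is nonnegative. Hence there is $\delta>0$ such that, for all large $k$ of this kind,
$$\int_{T_k}^{T_{k+1}}\alpha\langle H_-,dD\rangle\ge\alpha_{T_{k+1}}\frac{\kappa}{4l}(i_{k+1}-i_k-l)\ge\delta a_{k+1}.$$

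*Step 5: excursions from the unit ball.* Suppose that $|z|\ge1$ on $(s,t]$, with $s\in[T_j,T_{j+1})$ and $t\in[T_{j'},T_{j'+1})$. Step 4 applies to all $k$ with $j<k<j'$. By (13) and Step 3,
$$U_t-U_s\le C\rho_s+\sum_{k=j}^{j'}o(a_k)-\delta\sum_{k=j+2}^{j'}a_k\le o(1)-\frac\delta2\sum_{k=j+2}^{j'}a_k \tag{18}$$
as $s\to\infty$, uniformly in $t$. Since $U\ge0$ and $\sum_ka_k=\infty$, we must have $|z|<1$ at arbitrarily large times.

Now let $t$ be large with $|z_t|>1$, and let $s=\sup\{u\le t:|z_u|<1\}$. Then $s\to\infty$ as $t\to\infty$, and $U_s\le\log2+o(1)$ by (17). Inequality (18) gives $U_t\le\log2+o(1)$. Therefore $\limsup_t|z_t|\le1$. ∎
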